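# How Horizons Increase: Exact Planning Loss and a Sharp Overfitting Threshold in Learning-to-Plan

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that plans with an estimated model often does better with a shortened horizon. In meta-reinforcement learning it is advised to lengthen that horizon as tasks accumulate, but this advice rests on experiments and upper bounds. We compute the planning loss itself, with its leading constant, for the POMRL algorithm on large random MDPs in which actions fail with small mean probability $p$. The formula determines the optimal horizon as a function of the number $n$ of past samples per state-action pair. It reveals a sharp threshold at $n=\tau_c\,p^{-1/3}$, with $\tau_c$ explicit, below which planning with a long evaluation horizon is worse than planning with a tuned one by an unbounded factor. Far above the threshold, the optimal discount factor approaches the evaluation discount factor at rate $1/n$. The optimal horizon need not increase with the number of tasks, and it can be better to plan beyond the evaluation horizon. We also give a selection rule that attains the optimal loss without knowing the task distribution.

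## 1 Introduction

In model-based reinforcement learning (RL), a policy is judged with an *evaluation* discount factor $\gamma_{\rm eval}$, but may be computed with a different *guidance* discount factor $\gamma$. Jiang et al. (2015) observed on random MDPs that the planning loss is U-shaped in $\gamma$, with a minimum that moves right as data accumulate. Khetarpal et al. (2022) carried this to a sequence of related tasks. Their algorithm, POMRL, pools samples across tasks and plans with increasing horizons.

Both papers explain the effect through upper bounds, whose minimizers need not be near the minimizer of the loss. For this reason Khetarpal et al. present their schedules as heuristics and leave the online choice of $\gamma$ open. Minimax analyses do not settle the matter either. With $n$ samples per pair and horizon $H=(1-\gamma_{\rm eval})^{-1}$, they bound the loss per step by $\tilde O(\sqrt{H/n})$ (Agarwal et al., 2020; Li et al., 2020), which is vacuous when $n\ll H$. We ask:

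> *Where is the minimum of the planning loss, and how does it move as tasks accumulate?*

We answer this for large random MDPs whose actions usually succeed, so that long horizons matter. **Our main contributions** are:

- We compute the true return of a policy planned with a wrong model and a wrong horizon (Theorem 1), and deduce the whole loss curve of POMRL (Theorem 2). To our knowledge this is the first exact description of that curve as a function of both horizon and sample size.
- We prove a sharp threshold for planner overfitting (Theorem 3). It lies far below the $1/p$ samples needed to see a typical action fail once.
- We find the optimal schedule and show that it can decrease (Theorem 4). We then attain it from data (Proposition 1).

## 2 Preliminaries

**Random MDPs with resets.** There are $S$ states and $A\ge2$ actions. Each state-action pair independently receives three independent labels:

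- a known reward $R$, drawn from a fixed atomless law on $[0,1]$;
- a uniformly random successor state;
- a reset probability $Y$.

The action leads to its successor with probability $1-Y$. Otherwise the agent is reset to a fresh uniformly random state. The simulator returns either the successor or the symbol "reset", and the reset distribution is known. A count-based model therefore has the same form, with an estimate $\hat Y$ in place of $Y$. The vectors $(Y,\hat Y)$ are i.i.d. across pairs and independent of rewards and successors.

**Planning with inaccurate models.** Let $\hat\pi$ be optimal in the estimated MDP with discount factor $\gamma$. Its normalized return in the true MDP $M$ is
$$J(\gamma)=\lim_{S\to\infty}\frac{1-\gamma_{\rm eval}}{S}\sum_s V^{\hat\pi}_{M,\gamma_{\rm eval}}(s).$$
The limit holds in probability and is deterministic (Lemma 1). Let $J^\star$ be its value when $\hat Y=Y$ and $\gamma=\gamma_{\rm eval}$. The **planning loss** is $\mathcal L(\gamma)=J^\star-J(\gamma)$. We thus average over start states, whereas the bounds cited above take a maximum. We write $\gamma^\star$ for a minimizer of $\mathcal L$ on $[0,\gamma_{\rm eval}]$, allowing an error $o(p^{2/3})$ in the limit below.

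**Reward constants.** Let $\Lambda(\lambda)=\log(A\,\mathbb Ee^{\lambda R})$. Since $R$ is atomless, $\lambda\Lambda'-\Lambda$ increases from $-\log A$ to $\infty$ on $[0,\infty)$. Let $\theta$ be its zero, and put
$$v=\Lambda'(\theta),\qquad D=\theta^2\Lambda''(\theta)/2.$$
For two actions and uniform rewards, $\theta\approx5.26$, $v\approx0.815$ and $D\approx0.43$.

**Ground states.** For a continuous $U\ge0$ on $[0,\infty)$ that tends to infinity, define
$$\mathcal E(U)=\min\Big\{\int_0^\infty \big(D\psi'^2+U\psi^2\big):\ \psi\in H^1_0(0,\infty),\ \int_0^\infty\psi^2=1\Big\}.$$
The nonnegative minimizer $\psi_U$ is unique and solves $D\psi''=(U-\mathcal E(U))\psi$. Write $\langle g\rangle_U=\int g\,\psi_U^2$. For $U=\delta x$ the minimizer is an Airy function, and
$$\mathcal E(U)=a_1D^{1/3}\delta^{2/3},\qquad \langle x\rangle_U=\tfrac23a_1(D/\delta)^{1/3},\qquad \langle x^2\rangle_U=\tfrac8{15}a_1^2(D/\delta)^{2/3},\tag{1}$$
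where $-a_1\approx-2.338$ is the largest zero of $\mathrm{Ai}$.

## 3 Exact Planning Loss in Online Meta-Reinforcement Learning

### 3.1 Structural Assumption Across Tasks

Tasks share their rewards and successors. Each pair has a mean reset probability $Y^o$. Given $Y^o$, its reset probabilities $Y^1,Y^2,\dots$ in successive tasks are i.i.d. with mean $Y^o$. We set
$$p=\mathbb EY^o,\qquad \ell=p^{-1/3},$$
and let $p\to0$. All reset probabilities lie in $[0,\sigma]$, where $\sigma=K/\ell$ and $K$ is a constant. The task-similarity assumption of Khetarpal et al. then holds with parameter $\sigma$.

We assume that the size-biased laws $p^{-1}\mathbb E[Y^o;\,\ell Y^o\in\cdot\,]$ and $p^{-1}\mathbb E[Y^1;\,\ell Y^1\in\cdot\,]$ converge to laws $\nu$ and $\nu^\star$ on $[0,K]$. This always holds along a subsequence. Put
$$\phi_\nu(x)=\int\frac{1-e^{-xy}}{y}\,\nu(dy),$$
with integrand $x$ at $y=0$. Two examples will be useful.

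- **Uniform risk.** $Y^o=p$, so $\phi_\nu(x)=x$. Individual tasks may still differ.
- **Rare hazards of size $y$.** $Y^o\in\{0,y/\ell\}$, so $\phi_\nu(x)=(1-e^{-xy})/y$.

Each task supplies $m$ samples per pair. At task $t\ge2$, let $\bar Y^t$ be the current reset frequency, and let $\hat Y^o$ be the frequency among the $n=m(t-1)$ past samples. The truth is $Y=Y^t$, and POMRL plans with
$$\hat Y=\alpha_t\hat Y^o+(1-\alpha_t)\bar Y^t,\qquad \alpha_t=\frac1{\sigma^2(1+1/t)m+1}.$$
We work in the regime
$$m=o(\ell),\qquad n/\ell\to\tau\in[0,\infty),\qquad (1-\gamma_{\rm eval})/p\to\delta_{\rm e}\in(0,\infty).$$
Thus $\tau$ is the rescaled number of tasks.

### 3.2 Our Approach

The scale $\ell$ has an informal explanation. A plan that stays among states whose value is about $\ell$ above average earns about $v-\ell^{-2}$ per step. It also loses about $p\ell$ per step to resets. These costs balance at $\ell=p^{-1/3}$. One observed reset lowers an estimated action value by about $\ell/n$, which is comparable to a reward when $n\approx\ell$.

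The main difficulty is selection. The planner prefers pairs where it saw no reset, so errors along its path are not typical errors. We handle this with an entropy inequality for the true occupancy measure of the planned policy. The result applies beyond POMRL.

**Theorem 1.** *Let $\gamma,\gamma_{\rm eval}<1$ and the law of $(Y,\hat Y)$ depend on a parameter $\ell\to\infty$. Assume:*

1. *$\ell^3(1-\gamma)\to\delta\in(0,\infty)$ and $\ell^3(1-\gamma_{\rm eval})\to\delta_{\rm e}\in[0,\infty)$;*
2. *$Y\le K/\ell$ and $\mathbb E[Y+\hat Y]=O(\ell^{-3})$;*
3. *for $x\ge0$, $\ \phi_\ell(x):=\ell^2\,\mathbb E[1-e^{-x\ell\hat Y}]\to\phi(x)$ and $\beta_\ell(x):=\ell^3\,\mathbb E[Ye^{-x\ell\hat Y}]\to\beta(x)$;*
4. *either $\hat Y=Y$ or $\mathbb P(\hat Y=0)\ge1/2$.*

*Then, with $U(x)=\delta x+\phi(x)$,*
$$\theta\ell^2\,(v-J(\gamma))\ \longrightarrow\ \mathcal E(U)+\big\langle x\,(\delta_{\rm e}-\delta+\beta-\phi')\big\rangle_U .$$

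The proof is in Appendix B. The first term is the shortfall that the planner expects, and the second is the cost of its errors. Among the actions it selects at rescaled value $x$, it believes the reset rate is $\phi'(x)$, while the true rate is $\beta(x)$.

### 3.3 The Loss Curve of POMRL

With the convention $e^{-x/0}=0$, define
$$z_\tau(x)=\tau(1-e^{-x/\tau}),\qquad W_\tau(x)=x\,(1-e^{-x/\tau})\,\phi_\nu'(z_\tau(x)),\qquad \mathcal E^\star=\mathcal E(\delta_{\rm e}x+\phi_{\nu^\star}).$$

**Theorem 2.** *If $(1-\gamma)/p\to\delta\in(0,\infty)$, the planning loss of POMRL satisfies*
$$\theta p^{-2/3}\mathcal L(\gamma)\ \longrightarrow\ L_\tau(\delta):=\mathcal E(U)+\big\langle(\delta_{\rm e}-\delta)x+W_\tau\big\rangle_U-\mathcal E^\star,\tag{2}$$
*where $U=\delta x+\phi_\nu\circ z_\tau$. If $(1-\gamma)/p\to\infty$, then $p^{-2/3}\mathcal L(\gamma)\to\infty$. Consequently $(1-\gamma^\star)/p$ is bounded, and its limit points minimize $L_\tau$ on $[\delta_{\rm e},\infty)$.*

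The proof is in Appendix C. The reward law and the number of actions enter only through $\theta$ and $D$.

**When $\tau=0$, the U-shaped curve is elementary.** By (1),
$$L_0(\delta)=a_1D^{1/3}\Big(\tfrac13\delta^{2/3}+\tfrac23(1+\delta_{\rm e})\delta^{-1/3}\Big)-\mathcal E^\star.$$
The two terms in parentheses penalize short and long horizons respectively. The minimum is at $\delta=\delta_{\rm e}+1$, that is, $\gamma^\star\approx\gamma_{\rm eval}(1-p)$. Here the discount stands in for the unseen resets, in agreement with the equivalence of Rathnam et al. (2023).

## 4 A Sharp Threshold for Planner Overfitting

We now ask how many tasks make it safe to plan with $\gamma=\gamma_{\rm eval}$ when the evaluation horizon is long. Let $j_0\approx2.405$ be the first positive zero of the Bessel function $J_0$, and set
$$\tau_c=(Dj_0^2/4)^{1/3}.$$

**Theorem 3.** *Fix $\tau$ and the task family, and let $\delta_{\rm e}\to0$ in (2).*

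- *(a) The tuned loss stays bounded: $\min_{\delta\ge\delta_{\rm e}}L_\tau(\delta)\le a_1D^{1/3}(2+\delta_{\rm e})^{2/3}$.*
- *(b) If $\tau<\tau_c$, then for every task family the untuned loss diverges: $L_\tau(\delta_{\rm e})=\Theta(\delta_{\rm e}^{-1/3})$.*
- *(c) The constant $\tau_c$ is sharp. Under uniform risk, $L_\tau(\delta_{\rm e})=O(1)$ for every $\tau>\tau_c$.*

The proof is in Appendix D. For two actions and uniform rewards, the threshold is $m(t-1)\approx0.85\,p^{-1/3}$.

Below the threshold, it is cheap to avoid every pair where a reset was seen. The planner does so, believes itself safe, and stakes too much on distant rewards. Above it, under uniform risk, the observed resets are numerous enough to restrain the planner. On both sides, almost every row of the estimated model is still deterministic.

## 5 Adaptation of the Planning Horizon

### 5.1 The Optimal Schedule

Fix $\delta_{\rm e}>0$, and let $\delta^\star(\tau)$ be any minimizer of $L_\tau$ on $[\delta_{\rm e},\infty)$. A larger $\delta^\star$ means a shorter horizon. Define
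$$U_\infty=\delta_{\rm e}x+\phi_\nu,\qquad L_\infty=\mathcal E(U_\infty)-\mathcal E^\star,\qquad \kappa=\frac{\partial_\delta\langle x^2\phi_\nu'\rangle_{\delta x+\phi_\nu}}{\partial_\delta\langle x\rangle_{\delta x+\phi_\nu}}\bigg|_{\delta=\delta_{\rm e}}.$$
The floor $L_\infty$ vanishes when all tasks coincide.

**Theorem 4.**

- *(a) $\delta^\star(0)=\delta_{\rm e}+1$, and $\delta^\star(\tau)\le\delta_{\rm e}+1+e^{-2}$ for all $\tau$.*
- *(b) As $\tau\to\infty$, we have $\tau(\delta^\star-\delta_{\rm e})\to\max(\kappa,0)$, and*
$$L_\tau(\delta^\star)=L_\infty+\frac{\langle x^2\phi_\nu'\rangle_{U_\infty}+o(1)}{2\tau},\qquad L_\tau(\delta_{\rm e})-L_\tau(\delta^\star)=O(\tau^{-2}).$$
- *(c) Under uniform risk, $\kappa=\frac85a_1\big(D/(1+\delta_{\rm e})\big)^{1/3}$ and $\delta^\star(\tau)>\delta_{\rm e}$ for all $\tau$. Moreover, $\delta^\star(\tau)>\delta^\star(0)$ for all sufficiently small $\tau>0$.*
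- *(d) Under rare hazards of sufficiently large size, $\kappa<0$. For all large $\tau$, some $\delta<\delta_{\rm e}$ then has strictly smaller loss than every $\delta\ge\delta_{\rm e}$.*

The proof is in Appendix E.

**Horizons increase eventually.** In the original units, part (b) reads
$$\gamma_{\rm eval}-\gamma^\star\approx\frac{\max(\kappa,0)\,p^{2/3}}{m(t-1)}.$$
This gap and the excess loss are both $O(1/(mt))$. The heuristic schedules of Khetarpal et al. are driven by $(mt)^{-1/2}$ and $(mt)^{-1/5}$.

**They need not increase throughout.** By (c), the first tasks can strictly shorten the optimal horizon. By (d), the usual restriction $\gamma\le\gamma_{\rm eval}$ can exclude better planners.

### 5.2 Adaptation On-The-Fly

The learner can estimate (2), up to its additive constant, from its own counts. Let $\mathrm{av}$ denote the average over state-action pairs, and put
$$\hat p=\mathrm{av}\,\hat Y^o,\qquad \hat U_\gamma(x)=(1-\gamma)x+\mathrm{av}\big[1-e^{-x\hat Y^o}\big],\qquad \hat W(x)=x\,\mathrm{av}\big[(\bar Y^t-\hat Y^o)e^{-x\hat Y^o}\big].$$
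Consider the grid points $\gamma=\gamma_{\rm eval}-j(1-\gamma_{\rm eval})^2$, $j=0,1,\dots$, that are at least $\max(0,\gamma_{\rm eval}-2\hat p)$. Select the one that minimizes the score
$$\mathcal E(\hat U_\gamma)+\big\langle(\gamma-\gamma_{\rm eval})x+\hat W\big\rangle_{\hat U_\gamma}.$$

**Proposition 1.** *With probability tending to one as $S\to\infty$, POMRL with this rule has loss $\mathcal L(\gamma^\star)+o(p^{2/3})$.*

The rule needs the reward constant $D$, but not $p$, $\nu$ or $\nu^\star$. The proof is in Appendix E.

## 6 Discussion and Future Work

We located the optimal planning horizon in a family of meta-RL problems and found the number of tasks at which planner overfitting stops being severe.

**Finite state spaces:** we let $S\to\infty$ before $p\to0$, so the planned path does not revisit states. The results do not cover the ten-state MDPs of earlier experiments, and we give no rates for these two limits. **Unreported failures:** our simulator identifies resets. Treating them as ordinary transitions would add a term to the recursion in Appendix B. **Shape of the curve:** we have not shown that the minimizer is unique for every $\tau$, nor treated $\tau=\tau_c$.

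## A Additional Related Work

**Discount regularization.** Arumugam et al. (2018) and Amit et al. (2020) study short horizons as regularizers. Rathnam et al. (2023) show that lowering the discount factor is equivalent to mixing all transition rows with one common distribution. They tune the mixture for the squared error of the model, whereas we tune for the planning loss.

**Random trees.** Planning on a tree with i.i.d. rewards goes back to Karp and Pearl (1983). Discounted versions were studied by Athreya (1985), Aldous and Bandyopadhyay (2005), Aïdékon et al. (2024) and Zhang (2026), mainly with regard to existence and finiteness.

The cube-root scale and the Airy constant are known from time-inhomogeneous branching processes (Fang and Zeitouni, 2012; Nolen et al., 2015; Mallein, 2015; Maillard and Zeitouni, 2016). With no resets and $\gamma=\gamma_{\rm eval}$, Theorem 1 agrees with Mallein's formula. Those works compute an optimum. Our question concerns how the optimizer of a noisy objective performs under a different one.

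Our proof borrows the tightness argument of Dekking and Host (1991) and the variational method of Donsker and Varadhan (1975). The Bessel criterion for binding in an exponential well is classical.

## B Proof of Theorem 1

Throughout, $C$ denotes constants independent of $\ell$, and $\ell$ is large. By assumption 2, $\phi_\ell$ and $\beta_\ell$ are uniformly Lipschitz, so they converge locally uniformly. The limit $\phi$ is nondecreasing and concave. It is smooth on $(0,\infty)$, because $|\phi_\ell^{(k)}(x)|\le C_kx^{1-k}$ for $k\ge1$.

### B.1 Reduction to a tree

Label the edges of the infinite $A$-ary tree with i.i.d. copies of $(R,Y,\hat Y)$. By contraction, there is a unique bounded function $\hat V$ of the labelled subtree below a vertex $o$, with children $o_a$, such that
$$\hat V(o)=\max_a\big\{R_a+\gamma(1-\hat Y_a)\hat V(o_a)+\gamma\hat Y_a\,\mathbb E\hat V\big\}.$$
Ties have probability zero. The maximizing edges from the root form the *planned path*, indexed by $j\ge0$. Put
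$$Z=1-\gamma_{\rm eval}(1-Y),\qquad \hat Z=1-\gamma(1-\hat Y),\qquad \Gamma_j=\prod_{i<j}(1-Z_i).$$

**Lemma 1.** $J(\gamma)=\mathbb E\sum_j\Gamma_jR_j\big/\,\mathbb E\sum_j\Gamma_j$.

*Proof.* In the finite MDP, let $\bar V$ be the average true value of $\hat\pi$. Following successors from $s$ gives $V^{\hat\pi}(s)=\sum_j\Gamma_j(R_j+\gamma_{\rm eval}Y_j\bar V)$. Since $\sum_j\Gamma_jZ_j=1$, it follows that $(1-\gamma_{\rm eval})\bar V$ is the ratio of the state averages of $\sum_j\Gamma_jR_j$ and $\sum_j\Gamma_j$.

For fixed $k$, the depth-$k$ successor neighbourhoods of two random states are disjoint trees with probability tending to one. Hence the state average of any bounded function of that neighbourhood converges in $L^2$ to its mean on the tree. By induction, the $k$-th value iterate differs from the corresponding tree iterate by a quantity tending to zero in probability, uniformly over states.

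These iterates are within $\gamma^k/(1-\gamma)$ of their limits, and the tree has no ties. So any fixed number of planned actions agree with those given by the $k$-th tree iterate, except on a fraction of states that vanishes as $S\to\infty$ and then $k\to\infty$. Since $\Gamma_j\le\gamma_{\rm eval}^j$, both state averages converge. ∎

Now center and rescale:
$$\xi=\theta(R-v),\qquad X=\theta(\hat V-\mathbb E\hat V),\qquad \varepsilon=\theta\big(v-(1-\gamma)\mathbb E\hat V\big).$$
An edge carries the data $\omega=(\xi,Y,\hat Y,X')$, where $X'$ is the value of $X$ at its lower end. The variables $\xi$, $(Y,\hat Y)$ and $X'$ are independent. The variable $X$ is the maximum of $A$ independent copies of
$$Q=\xi+\varepsilon+(1-\hat Z)X'.$$
We have $\mathbb EX=0$, $|\xi|\le\theta$, $|\xi+\varepsilon|\le\theta$ and $\mathbb E[Z+\hat Z]=O(\ell^{-3})$. The choice of $\theta$ gives
$$A\,\mathbb Ee^\xi=1,\qquad A\,\mathbb E[\xi e^\xi]=0,\qquad A\,\mathbb E[\xi^2e^\xi]=2D.\tag{3}$$

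### B.2 Concentration of the estimated value

Let $u(z)=\mathbb P(X>z)$.

**Lemma 2.**

- *(a) $\varepsilon\ge0$ and $\mathbb EX^+=\mathbb EX^-\le3\theta$.*
- *(b) $u(z)>0$ for $z\le\ell^2$, and $\mathbb P(Q>\theta)\ge1/C$.*
- *(c) For each $\lambda\in(0,1)$, $u(z)\le C_\lambda e^{-\lambda z}$ on $[0,\ell^2]$.*

*Proof.* (a) Since $\mathbb EX=0$, the map $\lambda\mapsto\mathbb Ee^{\lambda X}$ is nondecreasing on $[0,\infty)$. Therefore
$$1\le\mathbb Ee^X\le A\,\mathbb Ee^Q\le e^\varepsilon\,\mathbb Ee^{\gamma X}\le e^\varepsilon(\mathbb Ee^X)^\gamma,\tag{4}$$
which gives $\varepsilon\ge0$. For independent copies $Q_1,Q_2$,
$$0=\mathbb EX\ge\mathbb E\max(Q_1,Q_2)=\mathbb EQ+\tfrac12\mathbb E|Q_1-Q_2|.$$
As $|\mathbb EQ|\le\theta$, we get $\mathbb EX^-\le\mathbb E|Q|\le3\theta$.

(b) Fix $\eta\in(0,1)$. With probability $1-O(1/\ell)$ we have $\hat Z\le\eta/(3\ell^2)$. On that event, for $z\le2\ell^2$, the inequality $X'>z-\xi+\eta$ implies $Q>z$. Hence
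$$\mathbb P(Q>z)\ge(1-\eta)\,\mathbb E\,u(z-\xi+\eta).\tag{5}$$
Choose $\eta$ with $\mathbb P(\xi>2\eta)>0$. Then $u(z)\ge\mathbb P(Q>z)\ge u(z-\eta)/C$. Iterate from $u(-6\theta)\ge1/2$.

(c) From $1-u(z)=(1-\mathbb P(Q>z))^A$ we obtain
$$u(z)\ge A\,(1-u(z))\,\mathbb P(Q>z).\tag{6}$$
Fix an integer $j\ge2$. By (a), $u(z)\le1/j$ for $z\ge3\theta j$. Apply (5) and (6) $j$ times with $\eta=1/j$. For $4\theta j\le z\le\ell^2$ this gives
$$u(z)\ge\tfrac1{16}A^j\,\mathbb P\big(\xi_1+\dots+\xi_j\ge-\sqrt j\big)\;u(z+\sqrt j+1).$$
Tilt each $\xi_i$ by the density $Ae^{\xi_i}$, which centers it by (3). For $\lambda'\in(\lambda,1)$, the tilted probability that the sum lies in $[-\sqrt j,-\lambda'\sqrt j]$ has a positive limit by the central limit theorem. So the coefficient of $u(z+\sqrt j+1)$ is at least $e^{\lambda'\sqrt j}/C$. For a large fixed $j$ this exceeds $e^{\lambda(\sqrt j+1)}$, and iteration proves (c). ∎

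**Lemma 3.** *We have $\limsup\ell^2\varepsilon\le\mathcal E(U)$ and $\log\mathbb Ee^X=o(\ell)$.*

*Proof.* Suppose that $\varepsilon\ge\varepsilon':=E'\ell^{-2}$ along a subsequence, where $E'>\mathcal E(U)$. Choose a compact interval $I\subset(0,\infty)$ on which $-D\partial^2+U$ has lowest Dirichlet eigenvalue $E''<E'$. Let $\chi\ge0$ be its eigenfunction. For small $\eta>0$, the function $g=\chi+\eta\chi^2$ satisfies
$$Dg''+(E'-U)g=(E'-E'')\chi+\eta\big[2D\chi'^2+(U+E'-2E'')\chi^2\big]>0$$
on all of $I$, since $\chi'\ne0$ at the endpoints. Extend $g$ to a bounded function on $\mathbb R$ with three bounded derivatives and $g\le0$ off $I$.

Let $B$ be the largest number such that $u(\ell x)\ge Be^{-\ell x}g(x)$ for all $x$. Lemma 2(b) gives $0<B<\infty$. For $x\in I$, put
$$x_1=x-(\xi+\varepsilon')/\ell,\qquad x_2=x_1/(1-\hat Z).$$
On $\{\hat Z\le1/2\}$, the inequality $X'>\ell x_2$ implies $Q>\ell x$. By (6) and Lemma 2(c),
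$$e^{\ell x}u(\ell x)\ge B\,(1-o(\ell^{-2}))\;A\,\mathbb E\big[e^{\xi+\varepsilon'}e^{-\ell(x_2-x_1)}g(x_2);\ \hat Z\le1/2\big].$$
On this event, $x_2-x_1=x\hat Z(1+O(\hat Z+1/\ell))$ and $x_2-x_1\ge x\hat Z/2$. The mean value theorem then gives
$$e^{-\ell(x_2-x_1)}=e^{-\ell x\hat Z}+O(\hat Z),\qquad g(x_2)=g(x-\xi/\ell)+O(\hat Z+\ell^{-3}).$$
The factor $A\,\mathbb E[\cdots]$ therefore equals
$$e^{\varepsilon'}A\,\mathbb E[e^\xi g(x-\xi/\ell)]\;\mathbb Ee^{-\ell x\hat Z}+O(\ell^{-3})=g+\ell^{-2}\big(Dg''+(E'-U)g\big)+o(\ell^{-2}),$$
uniformly on $I$, by (3). Thus $e^{\ell x}u(\ell x)\ge B(g(x)+\ell^{-2}/C)$ on $I$. This contradicts the maximality of $B$.

For the second claim, (4) gives $\mathbb E[e^X-e^{\gamma X}]\le\varepsilon\,\mathbb Ee^X$. The integrand is everywhere at least $-(1-\gamma)$. So, for $N>0$,
$$\big(1-e^{-(1-\gamma)N\ell}\big)\,\mathbb E[e^X;X>N\ell]\le(\varepsilon+1-\gamma)\,\mathbb Ee^X.$$
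Since $\varepsilon=O(\ell^{-2})$, a large fixed $N$ gives $\mathbb Ee^X\le2\,\mathbb E[e^X;X\le N\ell]$. By Lemma 2(c), this is $O(e^{(1-\lambda)N\ell})$ for every $\lambda<1$. ∎

### B.3 An entropy inequality for the true occupancy

Let $\omega_j$ be the data of the $j$-th planned edge. Define the probability measure
$$\mu(\cdot)=c\,\mathbb E\sum_j\Gamma_j\mathbf 1\{\omega_j\in\cdot\},\qquad c=\Big(\mathbb E\sum_j\Gamma_j\Big)^{-1}.$$
Lemma 1 says that $\theta(v-J)=-\mathbb E_\mu\xi$. For a function of $\omega$, the unsubscripted $\mathbb E$ still refers to a fixed edge.

Let $\rho$ be the law of $X$. Its density with respect to the law of $Q$ is $w(z)=A\,\mathbb P(Q<z)^{A-1}\le A$. The next lemma holds for every $\gamma\in[0,1)$.

**Lemma 4.** *The density of $\mu$ with respect to the law of $\omega$ is $k(Q)$ for a nondecreasing function $k$. For bounded $g$ and $G$,*
$$\mathbb E_\mu g(Q)=c\,\mathbb Eg(X)+\mathbb E_\mu[(1-Z)g(X')],\tag{7}$$
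$$\mathbb E_\mu G\le\mathbb E_\mu\log\mathbb E[e^G\mid X']+\mathbb E_\mu\log w(Q)-\mathbb E_\mu[ZX']+r,\tag{8}$$
*where $r=c+c\log(\mathbb Ee^X/c)$. In particular, $c=\mathbb E_\mu Z$ and $\mathbb E_\mu[Q-X']=-\mathbb E_\mu[ZX']$.*

*Proof.* Fix a path of $j+1$ edges. Let $Q_j$ be the $Q$-value of its last edge, and put $Q_i=\xi_i+\varepsilon+(1-\hat Z_i)Q_{i+1}$ for $i<j$. The path is planned exactly when, at each level $i$, the $A-1$ competing values are below $Q_i$. These competitors are independent copies of $Q$, independent of the path's labels and of $Q_j$.

Sum over the $A^{j+1}$ paths and integrate out the labels, starting at the root. This gives
$$\mathbb E[\Gamma_jG(\omega_j)]=\mathbb E[w(Q)g_j(Q)G(\omega)],$$
where
$$g_0=1,\qquad g_{j+1}(z)=\mathbb E[(1-Z)w(Q)g_j(Q)\mid X'=z].$$
Each $g_j$ is nondecreasing. So $k=wh$ is nondecreasing, where $h=c\sum_jg_j$, and under $\mu$ the law of $Q$ is $h\rho$. Define
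$$h_1(z)=\mathbb E[(1-Z)k(Q)\mid X'=z],\qquad h_2(z)=\mathbb E[Zk(Q)\mid X'=z].$$
The recursion gives $h=c+h_1$, which is (7). Under $\mu$, the law of $X'$ is $(h_1+h_2)\rho$. Hence $\int h_1\,d\rho=1-c$ and $\int h_2\,d\rho=c$.

Write $\mathrm{Ent}(g)=\int g\log g\,d\rho$. Since $g_j\le A^j$ and $\int g_j\,d\rho\le\gamma_{\rm eval}^j$, we have $h\in L^{1+\eta}(\rho)$ for some $\eta>0$. All entropies below are therefore finite. Put $\Psi=G-\log\mathbb E[e^G\mid X']$. By Jensen's inequality,
$$\mathbb E_\mu\log\frac{e^\Psi\,(h_1+h_2)(X')}{k(Q)}\le\log\mathbb E\big[e^\Psi(h_1+h_2)(X')\big]=0.$$
Rearranging,
$$\mathbb E_\mu\Psi\le\mathbb E_\mu\log w(Q)+\mathrm{Ent}(c+h_1)-\mathrm{Ent}(h_1+h_2).$$
Convexity of $z\log z$, its superadditivity, and Jensen's inequality give, respectively,
$$\mathrm{Ent}(c+h_1)\le\mathrm{Ent}(h_1)-(1-c)\log(1-c)\le\mathrm{Ent}(h_1)+c,$$
$$\mathrm{Ent}(h_1+h_2)\ge\mathrm{Ent}(h_1)+\mathrm{Ent}(h_2),$$
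$$\mathbb E_\mu[ZX']-\mathrm{Ent}(h_2)=\int h_2\log\frac{e^z}{h_2}\,d\rho\le c\log\frac{\mathbb Ee^X}{c}.$$
Together these prove (8). ∎

### B.4 Combining the bounds

Put $x=X'/\ell$.

**Bounding the reset rates.** Given $X'\ge0$, the density of $(Y,\hat Y)$ under $\mu$ is a nonincreasing function of $\hat Y$ alone, because $k$ is nondecreasing. Hence $\mathbb E_\mu[\hat Y\mid X']\le\mathbb E\hat Y$. If $\mathbb P(\hat Y=0)\ge1/2$, that density is also at most 2. In both cases of assumption 4,
$$\mathbb E_\mu[Z+\hat Z\mid X']\le C\ell^{-3}\qquad\text{on }\{X'\ge0\}.\tag{9}$$
If $X'<0$, then $k(Q)\le k(\theta)\le1/\mathbb P(Q>\theta)\le C$. By Lemma 2(a),
$$\mathbb E_\mu\big[(Z+\hat Z)(1+|X'|);\,X'<0\big]\le C\ell^{-3},\qquad \mathbb E_\mu x^-\le C/\ell.\tag{10}$$
Thus $c=O(\ell^{-3})$, and Lemma 3 gives $r=o(\ell^{-2})$.

Apply (8) to $G+Q-X'-\hat Z\ell x^-$, and use $w\le A$ and (10). For every bounded $G$,
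$$\mathbb E_\mu G\le\varepsilon+\mathbb E_\mu\log\Big(A\,\mathbb E\big[e^{\xi+G-\hat Z\ell x^+}\mid X'\big]\Big)+o(\ell^{-2}).\tag{11}$$
Taking $G=0$ and using $\hat Z\ge1-\gamma$ shows that $\mathbb E_\mu x^+\le C$. From any subsequence we can therefore extract one along which $\ell^2\varepsilon\to\bar\varepsilon\le\mathcal E(U)$ and the law of $x$ under $\mu$ converges to a law $\bar\mu$ on $[0,\infty)$.

**Testing the inequality.** Let $f'\in C_c^\infty(\mathbb R)$, let $|\lambda_1|,|\lambda_2|\le1/2$, and let $b$ be continuous with $|b|\le1$. Take
$$G=f(x+\xi/\ell)-f(x)+G_1,\qquad G_1=\lambda_1(1-\gamma)\ell x^++\lambda_2\gamma\hat Y\ell x^++b(x)\ell Y.$$
By (7), $\mathbb E_\mu[f(Q/\ell)-f(x)]=O(c)$. By (9) and (10), $\mathbb E_\mu|Q/\ell-x-\xi/\ell|=O(\ell^{-3})$. Hence $\mathbb E_\mu G=\mathbb E_\mu G_1+O(\ell^{-3})$.

The conditional expectation in (11) factorizes over $\xi$ and $(Y,\hat Y)$. Expand the first factor using (3). In the second, use $e^{b\ell Y}\le1+(b+Cb^2)\ell Y$, which holds because $\ell Y\le K$. With $x_*=(1-\lambda_2)\gamma x^+$, the logarithm in (11), multiplied by $\ell^2$, is at most
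$$D(f''+f'^2)(x)-(1-\lambda_1)\ell^3(1-\gamma)x^+-\phi_\ell(x_*)+b(x)\beta_\ell(x_*)+Cb(x)^2+O(1/\ell).$$
These functions are uniformly bounded above and converge locally uniformly. Therefore
$$\limsup\ell^2\mathbb E_\mu G_1\le\bar\varepsilon+\int\Big[D(f''+f'^2)-(1-\lambda_1)\delta x-\phi((1-\lambda_2)x)+b\,\beta((1-\lambda_2)x)+Cb^2\Big]d\bar\mu.\tag{12}$$

**Identifying the occupancy.** We use the variational characterization of Fisher information (Huber, 1981, Chapter 4, Theorem 4.2). For a probability measure $\bar\mu$ on $\mathbb R$, the quantity
$$\sup_{g\in C_c^\infty(\mathbb R)}\ -\int(g'+g^2)\,d\bar\mu$$
is finite exactly when $\bar\mu$ has a density $\varphi^2$ with $0\le\varphi\in H^1(\mathbb R)$. It then equals $\int\varphi'^2$.

Apply this to (12) with $G_1=0$. The resulting $\varphi$ vanishes on $(-\infty,0]$ and satisfies
$$\int\big(D\varphi'^2+U\varphi^2\big)\le\bar\varepsilon\le\mathcal E(U).$$
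By uniqueness of the ground state, $\varphi=\psi_U$ and $\bar\varepsilon=\mathcal E(U)$.

**Identifying the reset rates.** After optimizing over $f$, the right side of (12) becomes
$$\big\langle\lambda_1\delta x+\phi(x)-\phi((1-\lambda_2)x)+b\,\beta((1-\lambda_2)x)+Cb^2\big\rangle_U.$$
Keep one of $\lambda_1,\lambda_2,b$ at a time, and scale it to zero with either sign. We obtain
$$\mathbb E_\mu x^+\to\langle x\rangle_U,\qquad \ell^3\mathbb E_\mu[\hat Yx^+]\to\langle x\phi'\rangle_U,\qquad \ell^3\mathbb E_\mu[Yb(x)]\to\langle b\beta\rangle_U.$$
The first limit makes $x^+$ uniformly integrable. By (9), the third then extends to $b(x)=x^+$. Finally, the definition of $Q$ and Lemma 4 give
$$\theta(v-J)=-\mathbb E_\mu\xi=\varepsilon+\mathbb E_\mu[(Z-\hat Z)X'].$$
Substitute $Z-\hat Z=\gamma-\gamma_{\rm eval}+\gamma_{\rm eval}Y-\gamma\hat Y$, and use (10) and the three limits. The result does not depend on the subsequence, which proves Theorem 1. ∎

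## C Proof of Theorem 2

Theorem 1 with $\hat Y=Y$ and $\gamma=\gamma_{\rm eval}$ has $\phi=\phi_{\nu^\star}$ and $\beta=\phi'$. Hence $\theta\ell^2(v-J^\star)\to\mathcal E^\star$.

**Horizons of order $1/p$.** For POMRL, $\mathbb E\hat Y=p$ and $\mathbb P(\hat Y\ne0)\le mtp\to0$. Since $\alpha_t\to1$, we have $\mathbb E|\hat Y-\hat Y^o|=o(p)$. Replacing $\hat Y$ by $\hat Y^o$ therefore changes $\phi_\ell$ and $\beta_\ell$ by $o(1)$.

Put $q=1-e^{-x\ell/n}$, so that $nq/\ell\to z_\tau(x)$. Because $m\sigma\to0$,
$$\mathbb E[e^{-x\ell\hat Y^o}\mid Y^o]=\mathbb E[(1-qY^1)^m\mid Y^o]^{\,t-1}=\exp\big(-(z_\tau(x)+o(1))\,\ell Y^o\big),$$
uniformly in $Y^o$. Given $Y^o$, the variable $Y^t$ has mean $Y^o$ and is independent of $\hat Y^o$. It follows that
$$\phi=\phi_\nu\circ z_\tau,\qquad \beta=\phi_\nu'\circ z_\tau,\qquad x(\beta-\phi')=W_\tau.$$
Theorem 1 now gives (2).

**Shorter horizons.** By passing to subsequences, it suffices to treat two cases.

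First suppose that $\gamma\to1$ and $(1-\gamma)/p\to\infty$. Apply Theorem 1 with parameter $(1-\gamma)^{-1/3}$ in place of $\ell$. Then $\delta=1$, $\delta_{\rm e}=0$ and $\phi=\beta=0$. By (1),
$$\theta(v-J)\sim\tfrac13a_1D^{1/3}(1-\gamma)^{2/3}\gg p^{2/3}.$$

Now suppose that $\gamma\le\gamma_0<1$. Then $X$ is uniformly bounded and $Z\to0$ uniformly, so the last two terms of (8) tend to zero. Let $\bar R>v$ be the essential supremum of $R$. An edge with $\xi\le0$ has estimated action value at most $\bar R/(1-\gamma)-(\bar R-v)$.

An independent edge exceeds that level with probability at least some constant $\eta\in(0,1)$. Indeed, it suffices that one path of a large fixed length starting with that edge has $\hat Y=0$ and rewards close to $\bar R$ throughout. Hence $w(Q)\le A(1-\eta\mathbf 1\{\xi\le0\})$. Taking $G=\xi+\log(1-\eta\mathbf 1\{\xi\le0\})$ in (8) gives
$$\mathbb E_\mu\xi\le\log\big(1-\eta A\,\mathbb E[e^\xi;\xi\le0]\big)+o(1).$$
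So $v-J$ is bounded away from zero.

In both cases $p^{-2/3}\mathcal L\to\infty$. The statement about $\gamma^\star$ follows by comparison with each fixed $\delta\ge\delta_{\rm e}$. ∎

## D Proof of Theorem 3

Since $\phi_\nu'\le1$ everywhere and $\phi_\nu'\ge e^{-K\tau}$ on $[0,\tau]$,
$$e^{-K\tau}(x-\tau)\le W_\tau(x)\le x,\qquad 0\le\phi_\nu(\tau)-\phi_\nu(z_\tau(x))\le\tau e^{-x/\tau}.\tag{13}$$

**Part (a).** At $\delta=\delta_{\rm e}+1$, the middle term of (2) is nonpositive and $U\le(2+\delta_{\rm e})x$. Apply (1).

For the other parts take $\delta=\delta_{\rm e}$. Both energies in (2) stay bounded, so by (13) it suffices to estimate $\langle x\rangle_U$.

**Part (b).** The case $\tau=0$ follows from (1). For $\tau>0$, the function $\chi(x)=J_0(j_0e^{-x/2\tau})$ vanishes at zero and is positive on $(0,\infty)$. Bessel's equation gives $-D\chi''=(\tau_c/\tau)^3\,\tau e^{-x/\tau}\chi$. Integrating by parts, for compactly supported Lipschitz $g$ with $g(0)=0$,
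$$D\int g'^2-(\tau_c/\tau)^3\int\tau e^{-x/\tau}g^2=D\int\chi^2\big((g/\chi)'\big)^2\ge0.\tag{14}$$
The inequality extends to $H_0^1$ by density. Apply it to $\psi=\psi_U$ and use (13):
$$\big(1-(\tau/\tau_c)^3\big)D\int\psi'^2+\delta_{\rm e}\langle x\rangle_U\le\mathcal E(U)-\phi_\nu(\tau)\le a_1D^{1/3}\delta_{\rm e}^{2/3}.$$
For $\tau<\tau_c$, this gives $\langle x\rangle_U=O(\delta_{\rm e}^{-1/3})$ and $\|\psi'\|_2=O(\delta_{\rm e}^{1/3})$. Since $\psi(x)^2\le x\|\psi'\|_2^2$, at least half the mass of $\psi^2$ lies beyond $1/\|\psi'\|_2$. This gives the matching lower bound.

**Part (c).** Here $U=\delta_{\rm e}x+\tau-\tau e^{-x/\tau}$. For $g=\chi\cdot(1-x/N)^+$, the quantity in (14) is at most $D/N$. If $\tau>\tau_c$, a large fixed $N$ therefore gives $D\int g'^2<\int\tau e^{-x/\tau}g^2$. So $\mathcal E(U)$ stays below $\tau$ by a fixed margin as $\delta_{\rm e}\to0$.

Consequently $\psi''\ge\eta^2\psi$ on $[x_0,\infty)$, with $\eta>0$ and $x_0$ independent of $\delta_{\rm e}$. There $e^{-\eta x}(\psi'+\eta\psi)$ is nondecreasing. It cannot become positive, because $\psi\in H^1$. Thus
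$$\psi'\le-\eta\psi\quad\text{on }[x_0,\infty),\tag{15}$$
and $\langle x\rangle_U\le x_0+1/(2\eta)$. ∎

## E Proofs of Theorem 4 and Proposition 1

Let $\mathcal U$ consist of the potentials $\delta x+\phi$, where $\delta$ lies in a fixed compact subinterval of $(0,\infty)$ and $\phi$ is nondecreasing and 2-Lipschitz with $\phi(0)=0$. This class is compact under locally uniform convergence.

**Lemma 5.** *On $\mathcal U$, both $\mathcal E(U)$ and $\psi_U$ depend continuously on $U$, and $\psi_U\le Ce^{-x}$. For $g$ of polynomial growth,*
$$\partial_\delta\mathcal E(U)=\langle x\rangle_U,\qquad \partial_\delta\langle g\rangle_U=-\langle g\,\zeta\rangle_U.$$
*The function $\zeta=\zeta_U$ is strictly increasing and depends continuously on $U$, with $\langle\zeta\rangle_U=0$ and $|\zeta|\le C(1+x)^2$. For $i\in\{1,2\}$ and all large $y$, uniformly on $\mathcal U$,*
$$\langle x^ie^{-yx}\zeta\rangle_U<0.\tag{16}$$

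*Proof.* The energies are bounded, so the ground states are bounded in $H^1$. By their equation, they are also locally bounded in $C^2$. The argument for (15) applies with $\eta=1$ and a common $x_0$, which gives the decay. Along a convergent sequence of potentials, any limit of ground states is a nonnegative normalized eigenfunction, hence the ground state. This proves continuity, locally in $C^1$. Compactness then gives $x/C\le\psi_U\le Cx$ on $[0,x_0]$.

The ground state is simple and isolated, so it is differentiable in $\delta$, with $\partial_\delta\mathcal E=\langle x\rangle_U$ (Kato, 1966, Chapter VII). Put $\zeta=-2\,\partial_\delta\psi/\psi$. Normalization gives $\langle\zeta\rangle_U=0$. Differentiating the eigenvalue equation and integrating once gives
$$\frac D2\,\psi(x)^2\zeta'(x)=\int_0^x\big(\langle x\rangle_U-z\big)\psi(z)^2\,dz=\int_x^\infty\big(z-\langle x\rangle_U\big)\psi(z)^2\,dz>0.$$
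Use the first integral on $(0,x_0]$, and the second together with (15) beyond $x_0$. This gives $\zeta'\le C(1+x)$ and continuity in $U$. These bounds justify differentiating $\langle g\rangle_U$ under the integral.

Since $\zeta(0)<0$, compactness gives $x_1>0$ with $\zeta\le-1/C$ on $[0,x_1]$ throughout $\mathcal U$. For large $y$, the left side of (16) is then at most $-y^{-i-3}/C+Ce^{-yx_1}<0$. ∎

**Proof of Theorem 4.** By Lemma 5,
$$L_\tau'(\delta)=\big\langle\big((\delta-\delta_{\rm e})x-W_\tau\big)\zeta\big\rangle_U.\tag{17}$$
Also $\langle g\zeta\rangle_U>0$ for every nonconstant nondecreasing $g$, because $\zeta$ is increasing and centered.

(a) The derivative of $x(1-e^{-x/\tau})$ lies in $(0,1+e^{-2}]$ for $x>0$, and $\phi_\nu'\circ z_\tau\le1$ is nonincreasing. So $W_\tau'\le1+e^{-2}$, and (17) is positive for $\delta>\delta_{\rm e}+1+e^{-2}$. A minimizer therefore exists and obeys the stated bound. The first-order condition is
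$$\delta^\star-\delta_{\rm e}=\max\Big(0,\ \frac{\langle W_\tau\zeta\rangle_U}{\langle x\zeta\rangle_U}\Big),\tag{18}$$
with $U$ evaluated at $\delta^\star$. Since $W_0=x$, we get $\delta^\star(0)=\delta_{\rm e}+1$.

(b) We have $0\le\tau W_\tau\le x^2$ and $\tau W_\tau\to x^2\phi_\nu'$. So (18) gives $\delta^\star\to\delta_{\rm e}$, and then $\tau(\delta^\star-\delta_{\rm e})\to\max(\kappa,0)$. On $[\delta_{\rm e},\delta^\star]$, the derivative (17) is $O(1/\tau)$. Hence $L_\tau(\delta_{\rm e})-L_\tau(\delta^\star)=O(\tau^{-2})$.

At $\delta=\delta_{\rm e}$, the variational principle gives
$$\langle U-U_\infty\rangle_U\le\mathcal E(U)-\mathcal E(U_\infty)\le\langle U-U_\infty\rangle_{U_\infty}.$$
Here $\tau(U-U_\infty)\to-x^2\phi_\nu'/2$, dominated by $x^2/2$. Adding $\langle W_\tau\rangle_U$ proves the expansion.

(c) Now $W_\tau=x-xe^{-x/\tau}$ is increasing, so $\delta^\star>\delta_{\rm e}$. The value of $\kappa$ follows by differentiating (1) at slope $1+\delta_{\rm e}$. Equation (18) becomes
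$$\delta^\star-\delta_{\rm e}-1=-\frac{\langle xe^{-x/\tau}\zeta\rangle_U}{\langle x\zeta\rangle_U},$$
which is positive for small $\tau>0$ by (16).

(d) Here $\phi_\nu'=e^{-yx}$, so (16) gives $\kappa<0$ for large $y$. For large $\tau$, (18) then gives $\delta^\star=\delta_{\rm e}$, and (17) gives $L_\tau'(\delta_{\rm e})>0$. ∎

**Proof of Proposition 1.** For fixed $p$, the grid is finite. As $S\to\infty$, the loss at each grid point converges by Lemma 1. The law of large numbers gives $\hat p\to p$ and, with Lemma 5, the convergence of each score to its population version.

Rescale the argument of the ground state by $\ell$. Then $\ell^2$ times the population score equals
$$\mathcal E(U_\ell)+\big\langle x\big(\ell^3(\gamma-\gamma_{\rm eval})+\beta_\ell-\phi_\ell'\big)\big\rangle_{U_\ell},\qquad U_\ell=\ell^3(1-\gamma)x+\phi_\ell,$$
where $\phi_\ell$ and $\beta_\ell$ are computed from $(Y^t,\hat Y^o)$. By concavity, $\phi_\ell'\to\phi'$ on $(0,\infty)$, and these derivatives are bounded.

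Appendix C and Lemma 5 now show that the rescaled score converges to $L_\tau(\delta)+\mathcal E^\star$, uniformly for $\delta=(1-\gamma)/p$ in compact subsets of $(0,\infty)$. The convergence in (2) is uniform in the same sense, since it holds along every convergent sequence of $\delta$. The rescaled grid becomes dense in $[\delta_{\rm e},\delta_{\rm e}+2]$, which contains every minimizer by Theorem 4(a). The selected point therefore has loss $\mathcal L(\gamma^\star)+o(p^{2/3})$. ∎
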